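\documentclass[conference,twocolumn]{IEEEtran}

\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}
\allowdisplaybreaks

\newcommand{\defn}{\triangleq}
\newcommand{\mcf}[1]{\mathcal{#1}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Counting the cells needed to equate image sizes to entropies
over all finite output alphabets}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
Graves and Wong showed that a source set can be partitioned into cells
on which the image size exponents over a given list of channels agree
with the normalized output entropies to within $\epsilon$. We determine
the cost of removing all dependence on the channels, including on
their finite output alphabets. For a fixed source alphabet of $q$
letters, a fixed image threshold, and constant-composition sets whose
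blocklength is large in terms of $\epsilon$ and the output alphabet
sizes, the worst-case number of cells is
$\exp\exp\Theta(\ln^{2q-1}(1/\epsilon))$ as $\epsilon\to0$. The upper
bound is attained by one partition chosen without reference to any
channel. The lower bound comes from a bound on the entropy of the cell
index, which must be superpolynomial in $1/\epsilon$ even for binary
sources. It is proved by using secret sharing and wiretap codes to
store an arbitrary Boolean function in the image sizes of a set.
\end{abstract}

\section{Introduction}
K{\"o}rner and Marton~\cite{KM77} studied the images of one set over
two channels as a route to converse theorems for networks. An account
of the resulting theory is given in \cite[Ch.~15]{CK}.

Consider a set $A\subseteq\mcf{X}^n$ and a discrete memoryless channel
$W$ from $\mcf{X}$ to $\mcf{Y}$. There are two ways to measure the
output that $A$ produces. The first is the \emph{image size}
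$g^n_W(A,\eta)$, the least cardinality of a set $B\subseteq\mcf{Y}^n$
with $W^n(B|x^n)\geq\eta$ for every $x^n\in A$. The second is the
\emph{output entropy} $H_W(A)$, the entropy of $Y^n$ when $X^n$ is
uniform on $A$. They can be far apart, because a small portion of $A$
may determine the first and have almost no effect on the second.

Graves and Wong~\cite{GW14} removed this discrepancy by partitioning.
Fix $\eta\in(0,1)$, and call a partition $A=\bigcup_{e=1}^m A_e$
\emph{$\epsilon$-regular} for $W$ if every cell satisfies
\begin{equation}\label{eq:regular}
\left|\frac1n H_W(A_e)-\frac1n\ln g^n_W(A_e,\eta)\right|\leq\epsilon .
\end{equation}
By \cite[Theorem~2]{GW14}, given $D$ channels and a large enough $n$,
every $A$ has a partition into at most $n\Gamma$ cells that is
$\epsilon$-regular for all of them. The partition, the constant
$\Gamma$, and the meaning of ``large enough'' depend on the channels.
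The method was extended to several messages in~\cite{GW15}. The closest
earlier result to ours is \cite[Corollary~15]{GW18}, which conditions
on one variable to stabilize the information spectrum for all channels
between two fixed alphabets. That construction discretizes the
transition matrices, and the logarithm of its number of cells is
$O(n^{1-1/(|\mcf{X}||\mcf{Y}|+1)}\ln n)$. Partitions that equalize the
sections of a multidimensional set were studied in~\cite{ANSTV}. We
know of no published lower bound on the number of cells needed
for~\eqref{eq:regular}.

Our aim is to find how far the partition theorem can be taken when only
the source alphabet is fixed. Let $q=|\mcf{X}|\geq2$. Let
$m_n(\epsilon,r)$ be the least $m$, possibly infinite, such that every
constant-composition subset of $\mcf{X}^n$ has a partition into at most
$m$ cells that is $\epsilon$-regular for all channels with at most $r$
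output letters. Put
\begin{align*}
M(\epsilon,r)&\defn\limsup_{n\to\infty}m_n(\epsilon,r),\\
M(\epsilon,\infty)&\defn\sup_{r<\infty}M(\epsilon,r).
\end{align*}
The results quoted above do not show that either number is finite. We
prove (cf.\ Theorem~\ref{thm:order}) that, as $\epsilon\to0$,
\begin{equation}\label{eq:headline}
\ln\ln M(\epsilon,\infty)=\Theta\left(\ln^{2q-1}\frac1\epsilon\right).
\end{equation}
More generally, uniformly in $r\geq q+2$, the order of
$\ln\ln M(\epsilon,r)$ is
\[
\Lambda(\epsilon,r)\defn
\min\left\{r,\ \ln^{2q-2}\frac1\epsilon\right\}\ln\frac1\epsilon .
\]
We also find what a polynomial number of cells, such as the $n\Gamma$
of~\cite{GW14}, can achieve. For constant-composition sets and all
channels with at most $n$ output letters, the best worst-case accuracy
is $\exp(-\Theta((\ln\ln n)^{1/(2q-1)}))$.

The main work is in the lower bound, which uses the amortized secret
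sharing of Applebaum and Arkis~\cite{AA} and Wyner's wiretap
coding~\cite{Wyner}. Section~\ref{sec:upper} contains the lemmas for
the upper bound and Section~\ref{sec:lower} those for the lower bound.
The theorems are assembled in Section~\ref{sec:main}, and
Section~\ref{sec:conc} interprets them for codes.

\section{Notation}\label{sec:notation}
Logarithms are natural, $h$ is the binary entropy function, and
$[i:j]=\{i,\ldots,j\}$. We take $\mcf{X}=[0:s]$, so that $s=q-1$. The
letters $C$ and $c$ denote positive constants that depend only on $q$.
They may change from one use to the next unless they carry a subscript.
The class of channels on $\mcf{X}$ with at most $r$ output letters is
$\mcf{W}_r$, and $\mcf{W}_\infty\defn\bigcup_r\mcf{W}_r$.

For an input distribution $\mu$, the output distribution is $\mu W^n$
and the mutual information is $I(\mu,W^n)$. We write $W^n_{x^n}$ for
$W^n(\cdot|x^n)$. For nonempty $A$, let $I_W(A)$ be $I(\mu,W^n)$ with
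$\mu$ uniform on $A$. Let $I^*_W(A)$ and $H^*_W(A)$ be the maxima of
$I(\mu,W^n)$ and $H(\mu W^n)$ over all $\mu$ supported in $A$. The
largest total variation distance between the types of two members of
$A$ is $\omega(A)$, so constant composition means $\omega(A)=0$. Given
a partition of $A$, the random variable $E$ is the index of the cell
that contains a uniformly chosen member of $A$.

We use the standard identity
\begin{equation}\label{eq:golden}
I(\mu,W^n)+D(\mu W^n\|Q)=\sum_{x^n}\mu(x^n)D(W^n_{x^n}\|Q).
\end{equation}
Suppose that a distribution $P$ satisfies $P(x^n)\geq e^{-t}/|A|$ and
$a\leq D(W^n_{x^n}\|PW^n)\leq a'$ for all $x^n\in A$. Then
\eqref{eq:golden} and data processing give
\begin{equation}\label{eq:sandwich}
a-t\leq I_W(A)\leq I^*_W(A)\leq a'.
\end{equation}
Also, since $PW^n\geq P(x^n)W^n_{x^n}$, we always have
\begin{equation}\label{eq:divbound}
0\leq D(W^n_{x^n}\|PW^n)\leq-\ln P(x^n).
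\end{equation}

Finally, let $\phi(t)=-t\ln t$, and for $p,w\in[0,\infty)^{\mcf{X}}$ let
\[
\psi_w(p)\defn\sum_x\phi(p_xw_x)-\phi(\ip{p}{w}).
\]
This function is homogeneous of degree one in each of $p$ and $w$. It
vanishes when $w$ is a multiple of a unit vector $\mathbf{e}_x$. If
$w_y=W(y|\cdot)$ are the columns of $W$ and $p$ is a distribution, then
\begin{equation}\label{eq:columns}
I(p,W)=H(p)-\sum_y\psi_{w_y}(p).
\end{equation}
We parametrize the positive distributions by $z\in\mathbb{R}^s$ through
\[
p(z)\defn\frac{(1,e^{z_1},\ldots,e^{z_s})}{Z(z)},\qquad
Z(z)\defn1+\sum_{x=1}^s e^{z_x}.
\]

\section{Divergence Partition}\label{sec:upper}
We first express \eqref{eq:regular} in terms of mutual information. Let
\[
\tau_n(r)\defn\frac1n+\frac{\ln(1+nr)}{\sqrt{n\eta(1-\eta)}}.
\]
The next lemma is a quantitative form of relations between images and
entropies from \cite[Chs.~6 and~15]{CK}. As in~\cite{LHV}, smoothing
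takes the place of the blowing-up lemma.

\begin{lemma}\label{lem:image}
For $r<\infty$, $W\in\mcf{W}_r$, and nonempty $A\subseteq\mcf{X}^n$, the
quantities
\[
\ln g^n_W(A,\eta)-H_W(A)\quad\text{and}\quad I^*_W(A)-I_W(A)
\]
differ by at most $n\tau_n(r)+n\omega(A)\ln r$.
\end{lemma}
\begin{IEEEproof}
The entropy $H(W^n_{x^n})$ varies by at most $n\omega(A)\ln r$ over $A$.
It therefore suffices to show that
$|\ln g^n_W(A,\eta)-H^*_W(A)|\leq n\tau_n(r)$.

Given a distribution $Q$ on $\mcf{Y}^n$, form $\tilde Q$ by replacing
each letter with a uniform one, independently with probability
$1/(n+1)$. Then $\tilde Q\geq Q/e$, and changing one letter changes
$\ln\tilde Q$ by at most $\ln(1+nr)$. By the Efron--Stein inequality,
$-\ln\tilde Q$ has variance at most $n\ln^2(1+nr)$ under any
$W^n_{x^n}$. Hence it lies within $t\defn n\tau_n(r)-1$ of its mean,
except with probability at most $\eta(1-\eta)$.

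First let $Q$ be the output distribution that attains $H^*_W(A)$. For
$x^n\in A$, the derivative of the entropy from $Q$ towards $W^n_{x^n}$
is nonpositive. This says that the mean of $-\ln Q$ under $W^n_{x^n}$
is at most $H^*_W(A)$. Thus the set
$\{-\ln\tilde Q\leq H^*_W(A)+1+t\}$ has probability at least $\eta$
under every such $W^n_{x^n}$. It has at most $e^{H^*_W(A)+1+t}$ members.

Next let $Q$ be uniform on a set $B$ that attains $g^n_W(A,\eta)$. For
$x^n\in A$, we have $-\ln\tilde Q\leq\ln|B|+1$ with probability at least
$\eta>\eta(1-\eta)$. So the mean of $-\ln\tilde Q$ is at most
$\ln|B|+1+t$. Averaging over any $\mu$ on $A$ bounds $H(\mu W^n)$ by the
same number.
\end{IEEEproof}

As in \cite{GW14}, our partition is built by removing one subset after
another. We then merge the removed subsets that carry the same label.

\begin{lemma}\label{lem:peel}
Let $V_1,\ldots,V_N$ be channels, let $\delta>0$, and put
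$K=\lfloor(\ln q)/\delta\rfloor+1$. Every nonempty $A\subseteq\mcf{X}^n$
has a partition into at most $K^N$ cells such that, for all $e$ and $j$,
\[
I^*_{V_j}(A_e)-I_{V_j}(A_e)\leq n\delta+2N\ln K+\ln(1+n\ln q).
\]
\end{lemma}
\begin{IEEEproof}
Start with $R_1=A$. If $R_t\neq\emptyset$, let $P_t$ be uniform on $R_t$
and give each $x^n\in R_t$ the label
\[
\left(\left\lfloor
\frac{D(V^n_{j,x^n}\|P_tV_j^n)}{n\delta}\right\rfloor\right)_{j=1}^N .
\]
By \eqref{eq:divbound} the label lies in $[0:K-1]^N$. Let $S_t$ be a
largest label class and put $R_{t+1}=R_t\setminus S_t$. Since
$|S_t|\geq K^{-N}|R_t|$, the process ends after $T\leq1+K^Nn\ln q$
steps. For each label $e=(e_j)$, let $A_e$ be the union of the sets
$S_t$ that were removed with that label.

For each such $S_t$, \eqref{eq:sandwich} gives
$I_{V_j}(S_t)\geq e_jn\delta-N\ln K$. Mutual information is concave in
the input distribution, so $I_{V_j}(A_e)$ obeys the same bound. On the
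other hand, let $Q=\frac1T\sum_tP_tV_j^n$. Every $x^n\in A_e$ has
$D(V^n_{j,x^n}\|Q)\leq(e_j+1)n\delta+\ln T$, and by \eqref{eq:golden}
this bounds $I^*_{V_j}(A_e)$. Subtracting gives the lemma.
\end{IEEEproof}

A finite list of channels can stand in for all of them. The proof uses
the letter-by-letter comparison of channels~\cite{KMcomp} and the method
of Kolmogorov and Tikhomirov for counting analytic functions~\cite{KT}.

\begin{lemma}\label{lem:net}
Let $0<\delta\leq c$ and $2\leq r\leq\infty$. There is a list of at most
$e^{C\Lambda(\delta,r)}$ channels such that, for each $W\in\mcf{W}_r$,
some $V$ in the list satisfies
\[
|I(\mu,W^n)-I(\mu,V^n)|\leq n\delta\quad\text{for all $n$ and $\mu$}.
\]
\end{lemma}
\begin{IEEEproof}
It suffices to treat $n=1$. Indeed, replace $W$ by $V$ at one position
at a time. If $O$ denotes the outputs at the positions other than $i$,
then
\[
I(X^n;O,Y_i)=I(X^n;O)+\sum_oP_O(o)I(P_{X_i|O=o},W),
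\]
so the replacement at position $i$ changes the value by at most $\delta$.

Suppose first that $r\leq\ln^{2s}(1/\delta)$. Round the first $r-1$
columns of $W$ down to multiples of $\delta^2/r$, and move the remainder
to the last column. The old and new outputs can be coupled to differ
with probability at most $\delta^2$. By Fano's inequality, the mutual
information changes by at most $h(\delta^2)+\delta^2\ln r\leq\delta$.
There are at most $(1+r/\delta^2)^{qr}\leq e^{Cr\ln(1/\delta)}$ rounded
channels.

It remains to handle $\mcf{W}_\infty$ with
$\exp(C\ln^{2s+1}(1/\delta))$ channels. Put
$F_W(z)=\sum_y\psi_{w_y}(p(z))$. For complex $z$ with
$|\mathrm{Im}\,z_x|<\frac12$ for all $x$, each coordinate of $p(z)$ has
argument in $(-1,1)$ and modulus less than $2$. The function $\phi$ is
holomorphic on the open right half-plane and bounded on its bounded
subsets. By homogeneity, $|\psi_w(p(z))|\leq C\|w\|_1$ for these $z$.
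Since $\sum_y\|w_y\|_1=q$, the function $F_W$ is holomorphic and bounded
by $C$ on this strip, whatever the output alphabet.

Let $R=\ln(q/\delta^2)$. Cover $[-R,R]^s$ by at most $(CR)^s$ cubes
$\|z-z^0\|_\infty\leq\frac14$. At each center, expand
$F_W(z^0+u/2)=\sum_\alpha a_\alpha u^\alpha$. Cauchy's estimate gives
$|a_\alpha|\leq C$, and $\|u\|_\infty\leq\frac12$ on the cube. With
$\ell=\lceil\log_2\delta^{-2}\rceil$, the terms having
$\max_x\alpha_x\geq\ell$ therefore contribute at most $C\delta^2$.
Record the other $\ell^s$ coefficients at every center, rounded to
multiples of $\delta^2$. The number of possible records is at most
\[
(C/\delta^2)^{\ell^s(CR)^s}\leq\exp\left(C\ln^{2s+1}(1/\delta)\right).
\]
Choose one channel for each record that occurs.

If $W$ and $V$ have the same record, then by \eqref{eq:columns},
$|I(p',W)-I(p',V)|\leq C\delta^2$ whenever $\min_xp'_x\geq\delta^2/q$.
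Any $p$ becomes such a $p'$ when it is mixed with weight $\delta^2$ of
the uniform distribution. Conditioning on the mixture component shows
that this changes the mutual information over any channel by at most
$\delta^2\ln q+h(\delta^2)$. The total error is less than $\delta$ when
$\delta$ is small.
\end{IEEEproof}

\section{Channel Shattering}\label{sec:lower}
Borrowing a notion from learning theory~\cite{KS}, we say that channels
$W_1,\ldots,W_N$ are \emph{$\gamma$-shattered at length $n_0$} if there
are numbers $\theta_1,\ldots,\theta_N$ with the following property. For
each $f:[1:N]\to\{0,1\}$ there is a pair $(U,X^{n_0})$, with $U$ taking
finitely many values, such that for all $j$
\begin{equation}\label{eq:shatter}
(2f(j)-1)\left(\frac1{n_0}I(X^{n_0};Y_j^{n_0}|U)-\theta_j\right)
\geq\gamma .
\end{equation}
Here $Y_j^{n_0}$ is the output of $W_j^{n_0}$ with input $X^{n_0}$. We
construct a long shattered list, and then show that any such list forces
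many cells.

For a pair $\pi=(p,p')$ of distributions on $\mcf{X}$ and a function
$\psi$, let
\[
J_\pi\psi\defn\psi\left(\tfrac12p+\tfrac12p'\right)
-\tfrac12\psi(p)-\tfrac12\psi(p').
\]
Write $J_\pi(W)$ for $J_\pi I(\cdot,W)$. If a uniform bit $B$ decides
whether the input of $W$ is drawn from $p$ or from $p'$, then
$J_\pi(W)=I(B;Y)$. The first step is to show that many of these numbers
can be prescribed independently. The geometric grid in the proof is
suggested by the one in~\cite{Newman}.

\begin{lemma}\label{lem:cube}
There is a constant $C_1\geq1$ with the following property. Let $\kappa$
and $d\leq\kappa^{2s}$ be positive integers, and put
$\rho=e^{-C_1\kappa}$. There exist pairs $\pi_1,\ldots,\pi_d$ and numbers
$\alpha_i\geq0$ such that every point of
$\prod_{i=1}^d[\alpha_i,\alpha_i+\rho]$ equals $(J_{\pi_i}(W))_{i=1}^d$
for some $W\in\mcf{W}_{d+q}$.
\end{lemma}
\begin{IEEEproof}
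Note that $d\leq e^{C\kappa}$. Choose distinct points $y_1,\ldots,y_d$ of
the grid $\kappa^{-1}[0:\kappa^2-1]^s$, and put
$v_j=(1,e^{-y_{j1}},\ldots,e^{-y_{js}})$. For $\lambda\in[0,1/d]^d$, let
$W_\lambda$ have the $d$ columns $\lambda_jv_j$ and the $q$ columns
$(1-\sum_j\lambda_jv_{jx})\mathbf{e}_x$. By \eqref{eq:columns},
\begin{equation}\label{eq:affine}
J_\pi(W_\lambda)=J_\pi H-\sum_j\lambda_jJ_\pi\psi_{v_j}.
\end{equation}
We claim that for every $a\in\mathbb{R}^d$ with $\|a\|_\infty=1$, the
function $\psi=\sum_ja_j\psi_{v_j}$ satisfies
\begin{equation}\label{eq:claim}
\max_\pi|J_\pi\psi|\geq e^{-C\kappa}.
\end{equation}

To prove the claim, consider the kernel
\[
G(z)\defn\frac{e^{(z_1+\cdots+z_s)/q}}{Z(z)}
=\prod_{x=0}^sp_x(z)^{1/q}\leq e^{-\|z\|_\infty/q}.
\]
We have $\partial_0\partial_1\psi_v(p)=v_0v_1/\ip{p}{v}$ and
$\ip{p(z)}{v_j}=Z(z-y_j)/Z(z)$. Hence
\begin{equation}\label{eq:mixed}
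G(z)\,\partial_0\partial_1\psi(p(z))=\Phi(z)\defn\sum_jb_jG(z-y_j),
\end{equation}
where $b_j=a_j\exp(-y_{j1}+\frac1q\sum_xy_{jx})$. In particular
$e^{-\kappa}\leq\|b\|_\infty\leq e^\kappa$.

After the substitution $t_x=e^{z_x}$, the Fourier transform
$\hat G(\xi)=\int e^{-\mathrm{i}\ip{\xi}{z}}G(z)\,dz$ is a Dirichlet
integral, with value
\[
\hat G(\xi)=\Gamma\Big(\tfrac1q+\mathrm{i}\sum_{x=1}^s\xi_x\Big)
\prod_{x=1}^s\Gamma\left(\tfrac1q-\mathrm{i}\xi_x\right).
\]
The gamma function has no zeros, so Stirling's formula gives
$|\Gamma(\frac1q+\mathrm{i}t)|\geq ce^{-2|t|}$ for real $t$. Thus
$|\hat G|\geq e^{-C\kappa}$ on $[-\pi\kappa,\pi\kappa]^s$. On this box
the functions $e^{-\mathrm{i}\ip{\xi}{y_j}}$ are orthogonal, so
$|\sum_jb_je^{-\mathrm{i}\ip{\xi}{y_j}}|\geq\|b\|_\infty$ at some point
of it. Consequently
\[
\|\Phi\|_{L^1}\geq\sup_\xi|\hat\Phi(\xi)|\geq e^{-C\kappa}.
\]
We also have $|\Phi(z)|\leq e^{C\kappa-\|z\|_\infty/q}$. At least half of
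the $L^1$ norm therefore comes from a box $\|z\|_\infty\leq C\kappa$, and
$|\Phi(z)|\geq e^{-C\kappa}$ somewhere in that box. By \eqref{eq:mixed}
and $G\leq1$, we have found a distribution $p$ with
\[
\min_xp_x\geq e^{-C\kappa},\qquad
|\partial_0\partial_1\psi(p)|\geq e^{-C\kappa}.
\]

Let $\mathsf{H}$ be the Hessian of $\psi$ at $p$. Homogeneity gives
$\mathsf{H}p=0$. With $u_+=\mathbf{e}_0+\mathbf{e}_1-2p$ and
$u_-=\mathbf{e}_0-\mathbf{e}_1$, it follows that
\[
4\,\partial_0\partial_1\psi(p)
=u_+^\top\mathsf{H}u_+-u_-^\top\mathsf{H}u_- .
\]
So one of these vectors, say $u$, has
$|u^\top\mathsf{H}u|\geq e^{-C\kappa}$. Its coordinates sum to zero and
have modulus at most $2$. For $|t|\leq\frac14\min_xp_x$, the point $p+tu$
is a distribution, and the third derivative of $t\mapsto\psi(p+tu)$ is at
most $e^{C\kappa}$ in modulus. For such $t>0$ and the pair
$\pi=(p-tu,p+tu)$, Taylor's theorem gives
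\[
|J_\pi\psi|\geq\tfrac12t^2e^{-C\kappa}-t^3e^{C\kappa}.
\]
Taking $t=e^{-C'\kappa}$ with a large enough $C'=C'(q)$ proves
\eqref{eq:claim}.

By \eqref{eq:claim}, the vectors $(J_\pi\psi_{v_j})_{j=1}^d$ span
$\mathbb{R}^d$. They form a compact set, so we may choose
$\pi_1,\ldots,\pi_d$ to maximize $|\det\mathsf{M}|$, where
$\mathsf{M}=(J_{\pi_i}\psi_{v_j})_{i,j}$. By Cramer's rule, every one of
the vectors is a combination of the rows of $\mathsf{M}$ with
coefficients in $[-1,1]$. Then \eqref{eq:claim} yields
$\|\mathsf{M}a\|_\infty\geq d^{-1}e^{-C\kappa}\|a\|_\infty$ for all $a$.
Hence $\mathsf{M}[0,1/d]^d$ contains an axis-parallel cube of side
$d^{-2}e^{-C\kappa}$, and \eqref{eq:affine} finishes the proof.
\end{IEEEproof}

For the next two lemmas, fix positive integers $k$ and $L$, and integers
$L_1,\ldots,L_{k-1}\in[1:L]$. Put $L_k=L$ and
\[
\mcf{A}=\prod_{i=1}^k[1:L_i],\qquad N=|\mcf{A}|,\qquad b=2^{N/L+1}.
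\]
Extend each $a\in\mcf{A}$ by $a_{k+i}=L+1-a_i$ for $i\in[1:k]$, and let
\[
\mcf{D}_a\defn\{(i,\ell)\in[1:2k]\times[1:L]:\ell\leq a_i\}.
\]
The next lemma is an entropy version of the conditional disclosure of
secrets in~\cite{AA}. The key idea is theirs: index the bits of a share
by all Boolean functions, and pair each function with its sum with $f$.
The shares become long, but $f(a)$ affects a constant fraction of the
length of a share.

\begin{lemma}\label{lem:shares}
For every $f:\mcf{A}\to\{0,1\}$ there are random variables $S_{i,\ell}$,
$(i,\ell)\in[1:2k]\times[1:L]$, each uniform on $\{0,1\}^b$, such that
for all $a\in\mcf{A}$
\[
H(S_{\mcf{D}_a})=\left(kL+k-\tfrac14+\tfrac14f(a)\right)b\ln2 .
\]
\end{lemma}
\begin{IEEEproof}
Let $\mathbb{G}=\prod_{i<k}\mathbb{Z}_{L_i}$, with standard generators
$g_1,\ldots,g_{k-1}$. Identify $a\in\mcf{A}$ with $(g,a_k)$, where
$g=\sum_{i<k}a_ig_i$. Let $\Omega$ be the set of pairs $(u,z)$ with
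$u:\mathbb{G}\to\mathbb{F}_2$ and $z\in\mathbb{F}_2$. The space
$\mathbb{V}$ of functions $\Omega\to\mathbb{F}_2$ has dimension $b$. The
group $\mathbb{G}$ acts linearly on it by
$(T_g\xi)(u,z)=\xi(u(\cdot+g),z)$. Define the subspaces
\begin{align*}
P_g&=\{\xi:\xi(u,z)=0\text{ whenever }u(g)=1\},\\
R_\ell&=\{\xi:\xi(u+f(\cdot,\ell),z+1)=\xi(u,z)\text{ for all }u,z\}.
\end{align*}
Both have dimension $b/2$, and $T_gP_0=P_g$.

The members of $R_\ell$ are the functions that are constant on each of
$b/2$ disjoint pairs of points. If $f(g,\ell)=1$, every pair contains a
point with $u(g)=1$, so $P_g\cap R_\ell=\{0\}$. If $f(g,\ell)=0$, exactly
half of the pairs contain no such point, so the intersection has
dimension $b/4$. Therefore
\begin{equation}\label{eq:dim}
\dim(P_g+R_\ell)=\left(\tfrac34+\tfrac14f(g,\ell)\right)b.
\end{equation}

Take independent uniform vectors $\xi_0\in P_0$,
$\xi_1,\ldots,\xi_{k-1}\in\mathbb{V}$, and $\zeta_\ell\in R_\ell$ for
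$\ell\in[1:L]$. Put
\[
Z_{i,\ell}=\xi_i+T_{\ell g_i}\xi_{i-1}\ \ (i<k),\qquad
Z_{k,\ell}=\zeta_\ell+\xi_{k-1}.
\]
Fix $a=(g,a_k)$. The tuple $(Z_{i,a_i})_{i<k}$ is uniform on
$\mathbb{V}^{k-1}$ and independent of $(\xi_0,\zeta_{a_k})$. Moreover
$Z_{k,a_k}$ equals $T_g\xi_0+\zeta_{a_k}$ plus a linear function of this
tuple. By \eqref{eq:dim},
\[
H(Z_{1,a_1},\ldots,Z_{k,a_k})=\left(k-\tfrac14+\tfrac14f(a)\right)b\ln2 .
\]

For $i\leq k$, let the $S_{i,\ell}$ be fresh independent uniform vectors
of $\mathbb{V}$, and put $S_{k+i,L+1-\ell}=S_{i,\ell}+Z_{i,\ell}$. Of the
two shares $S_{i,\ell}$ and $S_{k+i,L+1-\ell}$, the set $\mcf{D}_a$
selects both if $\ell=a_i$ and exactly one otherwise. Thus
$S_{\mcf{D}_a}$ is equivalent to $(Z_{i,a_i})_{i\leq k}$ together with
$kL$ uniform vectors that are independent of it and of each other.
\end{IEEEproof}

We now arrange that a channel $W_a$ reveals the shares in $\mcf{D}_a$ and
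hides the others.

\begin{lemma}\label{lem:shatter}
Let $\kappa$ be a positive integer with $2k\leq\kappa^{2s}$. Put
$\rho=e^{-C_1\kappa}$ and $\gamma=\rho/(140kL^2)$. There are $N$ channels
in $\mcf{W}_{2k+q}$ that are $\gamma$-shattered at some length
$n_0\leq2^{N/L}\gamma^{-3}$.
\end{lemma}
\begin{IEEEproof}
We begin with a standard random coding estimate. Let a binary-input
channel have mutual information $J$ under the uniform input. Let
$\mcf{C}$ be a list of $K$ independent uniform words of $\{0,1\}^\nu$,
and send the word with a uniform index $T$. Then
\begin{equation}\label{eq:random}
0\leq\min\{\ln K,\nu J\}-I(T;Y^\nu|\mcf{C})\leq2\sqrt\nu .
\end{equation}
The left inequality is immediate. For the right one, let $\imath$ be the
information density of the sent word and the output, so
$\Ex\,\imath=\nu J$. Jensen's inequality, applied to the words that were
not sent, gives
\begin{align*}
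I(T;Y^\nu|\mcf{C})&\geq-\Ex\ln(K^{-1}+e^{-\imath})\\
&\geq\min\{\ln K,\nu J\}-\sqrt{\operatorname{Var}\imath}-\ln2 .
\end{align*}
Each letter contributes $\ln2+\ln P_{B|Y}(B|Y)$ to $\imath$, and
$t\ln^2t\leq4/e^2$ on $[0,1]$. Hence
$\operatorname{Var}\imath\leq8\nu/e^2$, which proves \eqref{eq:random}.

Apply Lemma~\ref{lem:cube} with $d=2k$, and put $\Delta=\rho/L$. For each
$a\in\mcf{A}$ choose $W_a\in\mcf{W}_{2k+q}$ with
\[
J_{\pi_i}(W_a)=\alpha_i+a_i\Delta,\qquad i\in[1:2k].
\]
Let $t=\lceil2\gamma^{-2}\rceil$, $\nu=\lceil2tb/\Delta\rceil$, and
$n_0=2kL\nu$. Since $\nu\leq3tb/\Delta$ and $t\leq3\gamma^{-2}$,
\begin{equation}\label{eq:n0}
n_0\leq\frac{6tb}{140\gamma}\leq2^{N/L}\gamma^{-3}.
\end{equation}

Given $f$, let $S=(S_{i,\ell})$ consist of $t$ independent copies of the
shares of Lemma~\ref{lem:shares}, so that each $S_{i,\ell}$ now has $tb$
bits. The word $X^{n_0}$ has one block of length $\nu$ for each
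$(i,\ell)$. This block uses an index $T_{i,\ell}$ that is uniform on
\[
K_{i,\ell}=\left\lceil e^{\nu(\alpha_i+(\ell-1)\Delta)}\right\rceil
\]
values, and a random list $\mcf{C}_{i,\ell}$ of $2^{tb}K_{i,\ell}$ binary
words. Select the word indexed by $(S_{i,\ell},T_{i,\ell})$, and replace
each of its bits by a letter drawn from the corresponding member of
$\pi_i$. All this added randomness is independent of $S$ and across
blocks. Let $U$ be the collection of lists.

Send $X^{n_0}$ over $W_a$. Let $O_{i,\ell}$ consist of $\mcf{C}_{i,\ell}$
and the output of block $(i,\ell)$. If $\ell\leq a_i$, then
$\ln(2^{tb}K_{i,\ell})\leq\nu J_{\pi_i}(W_a)$, because
$(tb+1)\ln2\leq\nu\Delta$. So \eqref{eq:random} gives
\[
H(S_{i,\ell}|O_{i,\ell})\leq2\sqrt\nu,\qquad(i,\ell)\in\mcf{D}_a .
\]
If $\ell>a_i$, then $\ln K_{i,\ell}\geq\nu J_{\pi_i}(W_a)$. Apply
\eqref{eq:random} to the whole list and to the sublist selected by
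$S_{i,\ell}$, and subtract. This gives
\[
I(S_{i,\ell};O_{i,\ell})\leq2\sqrt\nu,\qquad(i,\ell)\notin\mcf{D}_a .
\]
The $O_{i,\ell}$ are the outputs of independent channels with inputs
$S_{i,\ell}$. Consequently
\begin{align*}
I(S;O)&\geq H(S_{\mcf{D}_a})
-\sum_{(i,\ell)\in\mcf{D}_a}H(S_{i,\ell}|O_{i,\ell}),\\
I(S;O)&\leq H(S_{\mcf{D}_a})
+\sum_{(i,\ell)\notin\mcf{D}_a}I(S_{i,\ell};O_{i,\ell}).
\end{align*}
Each sum is at most $2n_0/\sqrt\nu\leq\gamma n_0$.

Since $U$ is independent of $S$,
\[
I(X^{n_0};Y_a^{n_0}|U)=I(S;O)+I(X^{n_0};Y_a^{n_0}|S,U).
\]
The last term is a sum over blocks. It does not depend on $f$, because
each $S_{i,\ell}$ is uniform for every $f$. By Lemma~\ref{lem:shares},
the left side is therefore within $\gamma n_0$ of
$\frac14f(a)tb\ln2$ plus a number that does not depend on $f$. By
\eqref{eq:n0}, $\frac14tb\ln2\geq4\gamma n_0$. Placing $n_0\theta_a$
midway between the values for $f(a)=0$ and $f(a)=1$ gives
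\eqref{eq:shatter}.
\end{IEEEproof}

The last step is to form a union of sets of equal size, each coming from
a different $f$. A regular partition of the union must reveal a constant
fraction of the information in $f$.

\begin{lemma}\label{lem:sets}
There are constants $C_2$ and $c_2$ with the following property. Suppose
that $W_1,\ldots,W_N$ are $\gamma$-shattered at length $n_0$, where
$0<\gamma\leq1$, and let $n\geq C_2n_0N\gamma^{-2}$. There is a
constant-composition set $A\subseteq\mcf{X}^n$ such that every partition
of $A$ with
\begin{equation}\label{eq:smallgap}
I^*_{W_j}(A_e)-I_{W_j}(A_e)\leq c_2\gamma n\quad\text{for all $e$ and $j$}
\end{equation}
has $H(E)\geq N/8-\ln(C_2/\gamma)$.
\end{lemma}
\begin{IEEEproof}
Put $\sigma=\gamma/40$, $t=\lfloor n/((q+1)n_0)\rfloor$, $n_1=tn_0$, and
$c_2=1/(80(q+1))$. For large $C_2$ we have
\[
c_2\gamma n\leq\sigma n_1,\quad2N\leq\sigma n_1,\quad
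2(n_1+1)^q\leq e^{\sigma n_1}.
\]
For each $f$, take the pair $(U,X^{n_0})$ in \eqref{eq:shatter}, and put
$a_{f,j}=tI(X^{n_0};Y_j^{n_0}|U)$. By pigeonholing, there are a number
$R$ and a family $\mcf{S}$ of at least $2^N/(1+\sigma^{-1}\ln q)$
functions $f$ for which $R\leq H(X^{n_0}|U)/n_0<R+\sigma$.

Fix $f\in\mcf{S}$, and write $P_u$ for the law of $X^{n_0}$ given $U=u$.
The variable $-\ln P_U(X^{n_0})$ exceeds $n_0\ln q+v$ with probability at
most $e^{-v}$, so its second moment is at most $Cn_0^2$. By
\eqref{eq:divbound}, the same bound holds for each variable
$D(W^{n_0}_{j,X^{n_0}}\|P_UW_j^{n_0})$, whose mean is $a_{f,j}/t$. Sum
these $N+1$ variables over $t$ independent copies of $(U,X^{n_0})$. By
Chebyshev's inequality, all the sums are within $\sigma n_1$ of their
means, except with probability $C(N+1)/(\sigma^2t)\leq\frac12$.

Fix values $u_1,\ldots,u_t$ given which this event has probability at
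least $\frac12$, and let $P=P_{u_1}\times\cdots\times P_{u_t}$. Some type
class then contains a set of $P$-probability at least $e^{-\sigma n_1}$
on which
\begin{gather*}
e^{-n_1(R+2\sigma)}\leq P(x^{n_1})\leq e^{-n_1(R-\sigma)},\\
\left|D(W^{n_1}_{j,x^{n_1}}\|PW_j^{n_1})-a_{f,j}\right|\leq\sigma n_1
\quad\text{for all }j.
\end{gather*}
This set has at least $\lceil e^{n_1(R-2\sigma)}\rceil$ members. Let $B_f$
consist of exactly that many of them. Then $P\geq e^{-4\sigma n_1}/|B_f|$
on $B_f$, and \eqref{eq:sandwich} gives
\begin{equation}\label{eq:Bf}
a_{f,j}-5\sigma n_1\leq I_{W_j}(B_f)\leq I^*_{W_j}(B_f)
\leq a_{f,j}+\sigma n_1 .
\end{equation}

Append one common suffix to all words of $B_f$. Its first $(q-1)n_1$
letters bring the count of every letter to $n_1$. The next $2N$ letters
encode the values of $f$ as $01$ or $10$. Zeros then bring the length to
$n$. A common suffix does not change mutual information, so
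\eqref{eq:Bf} holds for the lengthened sets, which we still call $B_f$.
They are disjoint, have equal sizes, and lie in one type class. Let
$A=\bigcup_{f\in\mcf{S}}B_f$.

Let $X^n$ be uniform on $A$, and define $F$ by $X^n\in B_F$. Then $F$ is
uniform on $\mcf{S}$, and $H(F)\leq N$. Consider a partition that
satisfies \eqref{eq:smallgap}. We may assume that $H(E)\leq N$. Fix $j$,
and consider the random variable $\xi=I_{W_j}(A_E\cap B_F)$. By inclusion
and \eqref{eq:Bf},
\[
\xi\leq I^*_{W_j}(A_E)\quad\text{and}\quad\xi\leq a_{F,j}+\sigma n_1 .
\]
Its mean is $I(X^n;Y_j^n|E,F)$. This is at least $I(X^n;Y_j^n|E)-N$ and
at least $I(X^n;Y_j^n|F)-N$. From \eqref{eq:smallgap} and \eqref{eq:Bf},
respectively, we get
\begin{align*}
\Ex[I^*_{W_j}(A_E)-\xi]&\leq2\sigma n_1,\\
\Ex[a_{F,j}+\sigma n_1-\xi]&\leq7\sigma n_1 .
\end{align*}
Both integrands are nonnegative, so
\[
\Ex\,|I^*_{W_j}(A_E)-a_{F,j}|\leq10\sigma n_1=\tfrac14\gamma n_1 .
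\]

Now guess that $F(j)=1$ exactly when $I^*_{W_j}(A_E)\geq n_1\theta_j$.
The guess is a function of $E$. By \eqref{eq:shatter} and Markov's
inequality, it is wrong with probability at most $\frac14$. Fano's
inequality gives $H(F(j)|E)\leq h(\frac14)$ for every $j$. Hence
\[
H(E)\geq I(E;F)\geq\ln|\mcf{S}|-Nh(\tfrac14).
\]
The lemma follows because $\ln2-h(\frac14)>\frac18$.
\end{IEEEproof}

\section{Image Size Characterization over All Channels}\label{sec:main}

\begin{theorem}\label{thm:upper}
Let $0<\epsilon\leq c$, $2\leq r\leq\infty$, and $n\geq1$. Every nonempty
$A\subseteq\mcf{X}^n$ has a partition into at most
$\exp\exp(C\Lambda(\epsilon,r))$ cells with the following property. For
every cell $A_e$, every $W\in\mcf{W}_r$ with output alphabet $\mcf{Y}$,
and every $\eta\in(0,1)$,
\begin{enumerate}
\item $I^*_W(A_e)-I_W(A_e)\leq n\epsilon$, and
\item the left side of \eqref{eq:regular} is at most
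$\epsilon+\tau_n(|\mcf{Y}|)+\omega(A)\ln|\mcf{Y}|$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Put $\delta=\epsilon/4$, and take the $N\leq e^{C\Lambda(\epsilon,r)}$
channels of Lemma~\ref{lem:net}. If $n\geq N\delta^{-2}$, apply
Lemma~\ref{lem:peel} to them. For small $\delta$, each of $2N\ln K$ and
$\ln(1+n\ln q)$ is at most $n\delta/2$. So
$I^*_V(A_e)-I_V(A_e)\leq2n\delta$ for every $V$ in the list, and
Lemma~\ref{lem:net} gives 1). If $n<N\delta^{-2}$, partition $A$ into
singletons, for which 1) is trivial.

In both cases the number of cells satisfies
$\ln m\leq N\delta^{-2}\ln q\leq e^{C\Lambda(\epsilon,r)}$. Finally,
2) follows from 1) and Lemma~\ref{lem:image}.
\end{IEEEproof}

The last term in 2) is zero for constant-composition sets. For a fixed
$\mcf{Y}$, it tends to zero on subsets of the typical set $T^n_{[X]}$,
which are the sets that occur in the image size characterization
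problem.

\begin{theorem}\label{thm:lower}
Fix $\eta\in(0,1)$. There is an $\epsilon_0=\epsilon_0(q,\eta)>0$ such
that the following holds whenever $0<\epsilon\leq\epsilon_0$,
$q+2\leq r\leq\infty$, and $n\geq\epsilon^{-10}$. There exist a
constant-composition set $A\subseteq\mcf{X}^n$ and finitely many
channels, each with at most $\min\{r,\ln^{2q-2}(1/\epsilon)\}$ output
letters, such that every partition of $A$ into $m$ cells that is
$\epsilon$-regular for these channels satisfies
\[
\ln m\geq H(E)\geq
\min\left\{e^{c\Lambda(\epsilon,r)},\ \epsilon^{-1/5}\ln n\right\}.
\]
\end{theorem}
\begin{IEEEproof}
Each estimate below holds once $\epsilon_0$ is small enough. Put
$\lambda=\ln(1/\epsilon)$ and
\[
\kappa=\left\lfloor\frac{\lambda}{4C_1}\right\rfloor,\qquad
k=\left\lfloor\tfrac12\min\{r-q,\kappa^{2s}\}\right\rfloor .
\]
Then $k\geq1$, $k\lambda\geq c\Lambda(\epsilon,r)$, and
$2k+q\leq\min\{r,\lambda^{2s}\}$. Let $L$ be the power of two in
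$[\epsilon^{-1/4},2\epsilon^{-1/4})$. Choose powers of two
$L_1,\ldots,L_{k-1}\leq L$ whose product $N/L$ is the largest power of two
not exceeding $\min\{L^{k-1},\frac12\log_2n\}$. Then $N\geq L$ and
\[
\min\left\{L^k,\tfrac14L\log_2n\right\}\leq N\leq\epsilon^{-1/4}\log_2n .
\]

Lemma~\ref{lem:shatter} supplies $N$ channels that are $\gamma$-shattered
at a length $n_0\leq\sqrt n\,\gamma^{-3}$, where
\[
\gamma\geq\frac{\epsilon^{3/4}}{560k}\geq\epsilon^{4/5}.
\]
Because $\epsilon^{-1}\leq n^{1/10}$,
\[
C_2n_0N\gamma^{-2}\leq C_2\sqrt n\,\epsilon^{-17/4}\log_2n\leq n .
\]
We may therefore take $A$ from Lemma~\ref{lem:sets}.

We also have $\tau_n(2k+q)\leq\tau_n(n)\leq n^{-1/10}\leq\epsilon$. By
Lemma~\ref{lem:image}, the cells of an $\epsilon$-regular partition
satisfy
\[
I^*_{W_j}(A_e)-I_{W_j}(A_e)\leq2\epsilon n\leq c_2\gamma n .
\]
Hence $H(E)\geq N/8-\ln(C_2/\epsilon)\geq N/10$, where the last step uses
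$N\geq\epsilon^{-1/4}$. The theorem follows from
$L^k/10\geq e^{k\lambda/5}$ and
$\frac1{40}L\log_2n\geq\epsilon^{-1/5}\ln n$.
\end{IEEEproof}

\begin{theorem}\label{thm:order}
Fix $\eta\in(0,1)$.
\begin{enumerate}
\item For all sufficiently small $\epsilon$ and all $q+2\leq r\leq\infty$,
\[
c\Lambda(\epsilon,r)\leq\ln\ln M(\epsilon,r)\leq C\Lambda(\epsilon,r).
\]
In particular, \eqref{eq:headline} holds.
\item Fix $\beta>0$, and let
$\epsilon_n=\inf\{\epsilon:m_n(\epsilon,n)\leq n^\beta\}$. For all
sufficiently large $n$,
\[
c(\ln\ln n)^{\frac1{2q-1}}\leq\ln\frac1{\epsilon_n}
\leq C(\ln\ln n)^{\frac1{2q-1}} .
\]
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
For finite $r$, the upper bound in 1) is Theorem~\ref{thm:upper} at
accuracy $\epsilon/2$, since $\tau_n(r)\to0$. The lower bound is
Theorem~\ref{thm:lower} with $n\to\infty$. Taking the supremum over $r$
gives the case $r=\infty$.

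For 2), put $\epsilon=\exp(-a(\ln\ln n)^{1/(2q-1)})$ with a constant
$a>0$. For large $n$ we have $\Lambda(\epsilon,n)=a^{2q-1}\ln\ln n$,
$\tau_n(n)\leq\epsilon/2$, and $n\geq\epsilon^{-10}$. If $a$ is small
enough in terms of $q$, Theorem~\ref{thm:upper} at accuracy $\epsilon/2$
gives $\ln m_n(\epsilon,n)\leq\sqrt{\ln n}\leq\beta\ln n$. If $a$ is large
enough in terms of $q$, Theorem~\ref{thm:lower} gives
\[
\ln m_n(\epsilon,n)\geq\min\{\ln^2n,\ \epsilon^{-1/5}\ln n\}>\beta\ln n .
\]
Since $m_n(\epsilon,n)$ is nonincreasing in $\epsilon$, this proves 2).
\end{IEEEproof}

\section{Concluding Remark}\label{sec:conc}
When $A$ is a constant-composition codebook, the price of using a
partition in a coding argument is the entropy $H(E)$ of the cell index.
Theorem~\ref{thm:upper} bounds this price by
$\exp(C\ln^{2q-1}(1/\epsilon))$ nats, however many receivers there are.
The index can be assigned before their channels or output alphabets are
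known. Once it is revealed, the uniform distribution on the remaining
codewords is within $\epsilon$ nats per letter of the best distribution
on them, over every discrete memoryless channel.

Theorem~\ref{thm:lower} shows that, for large blocklengths, only the
constant $C$ in this bound can be improved. For binary codebooks, the
worst-case price is $\exp\Theta(\ln^3(1/\epsilon))$ nats, and channels
with at most $\ln^2(1/\epsilon)$ output letters already force a price of
this form. The constants in our two bounds do not match, and we do not
know whether $\ln\ln M(\epsilon,\infty)/\ln^{2q-1}(1/\epsilon)$ converges.

\end{document}
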